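# How Smart Can a PAC-Learner Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A PAC-learner is "smart" if, for most domain distributions, it does almost as well as a learner who knows the distribution. Darnstädt and Simon proved that every finite concept class has a proper smart learner. For each target concept, at the same sample size and with twice the permitted error, her failure probability is on average at most twice that of the informed learner. We investigate how far this guarantee, taken uniformly over all finite classes, can be improved when the permitted error is multiplied by $\alpha$. For $\alpha<2$, no finite average ratio of failure probabilities can be guaranteed. For proper learners, the optimal ratio is exactly $2$ at every $\alpha\ge2$. Improper learners can beat the ratio $2$, but they can do so *if and only if* $\alpha\ge 8/3$. Their optimal ratio is exactly $3/2$ at every $\alpha\ge5$. We also determine the price of competing on all distributions instead of on average: for $\alpha\ge2$ and the hardest classes of size $N\ge 3$, the optimal ratio lies between $N/2$ and $(N+1)/2$.

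## 1 Introduction

We consider PAC-learning of a finite class $\mathcal H$ over a finite domain from correctly labeled examples, and we disregard computational cost. Fix the sample size $m$ and the accuracy $\varepsilon$. Let $\delta_D^*$ be the smallest failure probability that a proper learner can guarantee for all targets if she knows the domain distribution $D$. A learner who does not know $D$ receives $m$ examples too, but is allowed an error of $\alpha\varepsilon$. Her failure probability, divided by $\delta^*_D$, is her *performance ratio*.

Darnstädt and Simon [5] studied the case $\alpha=2$. Given any probability measure $\mu$ on the domain distributions, they obtain a proper learner whose performance ratio has $\mu$-average at most $2$ for every target. Consequently, for every target, the distributions with ratio at least $2c$ have measure at most about $1/c$. The factor in the accuracy comes from a triangle inequality, the ratio $2$ from a union bound, and the measure $1/c$ from Markov's inequality. We ask which of these losses belong to the problem and which belong to the proof.

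**Our main result:** The following table shows the best average performance ratio that can be guaranteed for all $\mathcal H,\varepsilon,m,\mu$. As in [5], the learner may depend on these four objects, and the target is fixed before $D$ is drawn.

| accuracy factor | proper learners | arbitrary learners |
|---|---|---|
| $1\le\alpha<2$ | $\infty$ | $\infty$ |
| $2\le\alpha<8/3$ | $2$ | $2$ |
| $8/3\le\alpha<3$ | $2$ | in $[3/2,\,2)$ |
| $3\le\alpha<5$ | $2$ | in $[3/2,\,1.53]$ |
| $\alpha\ge5$ | $2$ | $3/2$ |

Thus both factors in [5] are optimal for proper learners, and neither can be traded against the other. The theorem can nevertheless be improved, by an improper learner who takes a majority vote over a few draws from a posterior. An improvement becomes possible precisely at $\alpha=8/3$, and its limit is $3/2$. The formal statement is Theorem 13. Its lower bounds use instances in which $m$ is large and $\varepsilon m$ is at most a small constant.

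The main step is the lower bound for $\alpha<8/3$. We show that a learner with a bounded ratio can be forced to use hypotheses that essentially copy one concept or take the majority of three. Neither kind of hypothesis beats the ratio $2$.

Our second result concerns the *worst* performance ratio, the subject of an open problem in [5]. For classes of size $N$, Theorem 15 determines its extremal value up to an additive $1/2$. It follows that the measure $1/c$ is optimal up to a constant factor.

**Relation of our Work to Semi-supervised Learning:** The comparison with a learner who knows $D$ goes back to Ben-David, Lu and Pál [2]. Darnstädt, Simon and Szörényi [6], strengthening a result of Dudley et al. [7], showed that one cannot compete with this learner on all distributions. Golovnev, Pál and Szörényi [10] proved that the gap in sample size is $\Theta(\log n)$ for the projections on $\{0,1\}^n$. So the unboundedness of the worst performance ratio is not new. Theorem 15 adds its precise growth and shows that this growth already occurs at VC-dimension $1$.

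In these earlier lower bounds, the target is chosen together with the distribution. They therefore do not address the optimality of the average-case theorem. Dughmi and Pour [8,9] recently obtained guarantees for all distributions, with an essentially tight quadratic increase in sample size. Their benchmark is a different one, namely the error that can be certified from unlabeled data. For the average performance ratio, we know of no earlier improvement on [5] and of no matching lower bound.

**Relation of our Work to Voting:** Our upper bounds follow the plan of [5]: analyze a posterior-based learner for a fixed prior and then apply a minimax argument. Factor-two comparisons between a posterior draw and an optimal decision are classical [4,11]. Small majority votes are known to give optimal worst-case sample sizes [1,13], following an idea of Simon [14].

Our lower bounds use a coupon-collector effect that is familiar from lower bounds for proper learning; see, e.g., [3]. Winning coalitions and their weights are standard tools in the theory of simple games [15]. Dictatorship arguments have been used for strategyproof classification [12]. There the constraint on the learner comes from incentives, whereas here it comes from accuracy.

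**Structure of the paper:** Section 2 fixes the notation. Section 3 contains the upper bounds. Section 4 contains the lower bounds and the main theorem. Section 5 treats the worst performance ratio, and Section 6 lists what remains open.

## 2 Notations

- $[n]=\{1,\dots,n\}$. The domain $X$ is finite, and $\mathcal H=\{h_1,\dots,h_N\}\subseteq\{0,1\}^X$.
- $f\oplus h$ is the set of points on which $f$ and $h$ differ. We call $D(f\oplus h)$ their *distance* under $D$.
- A *learner* $L$ is a randomized map from labeled samples of size $m$ to $\{0,1\}^X$. She is *proper* if her output always belongs to $\mathcal H$.
- $\delta^L_{D,j}(\varepsilon,m)$ is the probability that the output of $L$ has distance more than $\varepsilon$ from $h_j$, when the sample is drawn from $D^m$ and labeled by $h_j$.
- $\delta_D^*=\min_L\max_j\delta^L_{D,j}(\varepsilon,m)$, where $L$ ranges over the proper learners.
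- For $\alpha\ge1$, the *performance ratio* is
$$R^L(D,j)=\delta^L_{D,j}(\alpha\varepsilon,m)\,/\,\delta_D^*\ .$$
We set $0/0=0$ and $a/0=\infty$ for $a>0$. Our lower bounds use only distributions with $\delta^*_D>0$.
- For a Borel probability measure $\mu$ on the distributions over $X$, the *average performance ratio* of $L$ is $\max_j\int R^L(D,j)\,d\mu(D)$. Measurability follows as in [5, Section 4.2]. The *worst performance ratio* of $L$ is $\sup_{D,j}R^L(D,j)$.

The quantity of interest is
$$\bar\rho(\alpha)=\sup_{X,\mathcal H,\varepsilon,m,\mu}\ \inf_L\ \max_j\int R^L(D,j)\,d\mu(D)\ .$$
We write $\bar\rho_{\rm prop}(\alpha)$ when the infimum is restricted to proper learners. Both functions are non-increasing, and $\bar\rho\le\bar\rho_{\rm prop}$.

## 3 Voting on the Posterior

Let $q$ be a strictly positive prior on $\mathcal H$. Given a labeled sample, the posterior is $q$ conditioned on the version space. It does not depend on $D$. A *voting learner* $L_q$ chooses an odd number $k$ according to a fixed distribution, draws $k$ *voters* independently from the posterior, and returns their pointwise majority. If $k=1$ always, she is proper.

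For the analysis, fix $D$ and a learner $L^*$ who attains $\delta_D^*$. Draw the target from $q$, draw a sample $S$, and let $h^*$ be the output of $L^*$ on $S$. Call a concept *good* if its distance from $h^*$ is at most $\varepsilon$, and *bad* otherwise. Let $\eta$ be the posterior mass of the bad concepts. Given $(S,h^*)$, the target and the voters are independent draws from the posterior. In particular,
$$\mathbb E[\eta]\le\delta_D^*\ . \tag{1}$$

**Lemma 1** *Fix the distribution of $k$. Suppose that, for all $\mathcal H,\varepsilon,m,q,D$, the conditional probability given $(S,h^*)$ that $L_q$ has error more than $\alpha\varepsilon$ is at most $\rho\eta$. Then $\bar\rho(\alpha)\le\rho$. If $k=1$ always, then $\bar\rho_{\rm prop}(\alpha)\le\rho$.*

PROOF. Fix $\mu$ and put $a_j(q)=\int R^{L_q}(D,j)\,d\mu(D)$. By (1), we have $\sum_jq_jR^{L_q}(D,j)\le\rho$ for every $D$. Hence $q^\top a(q)\le\rho$, and all entries of $a(q)$ are finite.

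Let $K$ be the convex hull of the vectors $a(q)$. Each point of $K$ is realized by a mixture of learners $L_q$. Suppose that $K$ misses $(-\infty,\rho')^N$ for some $\rho'>\rho$. A separating hyperplane gives a probability vector $p$ with $p^\top a\ge\rho'$ for all $a\in K$. For the strictly positive prior $q_j=(1-t)p_j+t/N$, we obtain
$$(1-t)\rho'\le q^\top a(q)\le\rho\ .$$
This is false for small $t>0$. □

**Lemma 2** *If $s\ge r$ out of $2r-1$ voters are good, then the distance of their majority from $h^*$ is at most $s\varepsilon/(s-r+1)\le r\varepsilon$.*

PROOF. Wherever the majority differs from $h^*$, at most $r-1$ voters agree with $h^*$. So at least $s-r+1$ good voters differ from $h^*$ at that point. The distances of the good voters from $h^*$ sum to at most $s\varepsilon$. □

**Corollary 3** *We have $\bar\rho_{\rm prop}(2)\le2$, $\ \bar\rho(3)\le1.53$ and $\bar\rho(5)\le3/2$.*

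PROOF. Put $p=1-\eta$. By Lemma 2, the error is at most $(r+1)\varepsilon$ if the target and a majority of the $2r-1$ voters are good. We verify the hypothesis of Lemma 1 three times.

One voter fails at accuracy $2\varepsilon$ with probability at most
$$1-p^2=2\eta-\eta^2\ . \tag{2}$$
This is the bound of [5].

Three voters fail at accuracy $3\varepsilon$ with probability at most
$$1-p(3p^2-2p^3)=\eta\,(1+p+p^2-2p^3)\ .$$
The last factor is maximal at $p=(1+\sqrt7)/6$, where it is less than $1.53$.

Finally, take five voters with probability $3/5$ and seven voters with probability $2/5$. Write $p=(1+t)/2$. A majority of the voters is good with probability $(1+u)/2$, where
$$u=\frac35\cdot\frac{15t-10t^3+3t^5}{8}+\frac25\cdot\frac{35t-35t^3+21t^5-5t^7}{16}=2t-\frac{t^2\psi(t)}8$$
and $\psi(t)=13t-6t^3+t^5$. The failure probability at accuracy $5\varepsilon$ is at most $1-(1+t)(1+u)/4$. We compute
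$$\frac32\eta-\left(1-\frac{(1+t)(1+u)}4\right)=\frac{t^2\,\bigl(16-(1+t)\psi(t)\bigr)}{32}\ .$$
On $[-1,1]$, we have $\psi'(t)=(1-t^2)(13-5t^2)\ge0$, so $\psi(t)\le\psi(1)=8$. The right-hand side is therefore non-negative. □

At $\alpha=8/3$, Lemma 2 covers five voters only if all of them are good. We need to understand the effect of a single bad voter. Given five good concepts $\varphi_1,\dots,\varphi_5$, not necessarily distinct, let $E_i$ be the set of points at which at least two of the other four differ from $\varphi_i$. Call $i$ *exposed* if $D(E_i)>8\varepsilon/3$.

**Lemma 4** *There is an absolute constant $\beta>0$ with the following property. If $\varphi_1,\dots,\varphi_5$ are i.i.d. good concepts, then each index is exposed with probability at most $(1-\beta)/5$.*

PROOF. First, at most one index is exposed. At a point where the five labels split $5:0$, $4:1$ or $3:2$, the sum $\mathbf 1_{E_i}+\mathbf 1_{E_j}$ for $i\ne j$ is at most $0$, $1$ or $2$, respectively. So this sum never exceeds the number of concepts that differ from $h^*$ at the point. Hence $D(E_i)+D(E_j)\le5\varepsilon<16\varepsilon/3$.

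Second, no index is exposed if all ten pairwise distances lie in an interval of length $\varepsilon/9$. To see this, let $r(x)$ count the concepts that differ from $\varphi_i$ at $x$. Checking $r=0,\dots,4$ gives
$$\mathbf 1[r\ge2]\ \le\ \frac58\min\{r,4-r\}+\frac32\left(\frac r4-\frac{r(4-r)}6\right).$$
The expectation of $\min\{r,4-r\}$ is at most $4\varepsilon$, since the other four concepts are good. The expectation of $r/4$ is the mean of the four distances involving $\varphi_i$. The expectation of $r(4-r)/6$ is the mean of the remaining six distances. Thus $D(E_i)\le5\varepsilon/2+\varepsilon/6=8\varepsilon/3$.

Now split $[0,2\varepsilon]$ into $18$ intervals of length $\varepsilon/9$. By Ramsey's theorem, there is an $M$ such that every $18$-coloring of the pairs in $[M]$ has a monochromatic set of size $5$. Hence any $M$ good concepts include five with no exposed index. Applied to $M$ i.i.d. draws, this shows that five i.i.d. draws have no exposed index with probability at least $\beta:=1/\binom M5$. The expected number of exposed indices is thus at most $1-\beta$, and symmetry completes the proof. □

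**Corollary 5** $\bar\rho(8/3)\le2-\beta/11$.

PROOF. Consider five voters and a good target. If all voters are good, the error is at most $5\varepsilon/3+\varepsilon$ by Lemma 2. If exactly one voter is bad, the majority errs only where at least two good voters differ from the target. Failure then requires that the target is exposed among the five good concepts. At least two voters are bad with probability at most $10\eta^2$. Including the case of a bad target, five voters fail with probability at most
$$\eta+5\eta\cdot\frac{1-\beta}5+10\eta^2=(2-\beta)\eta+10\eta^2\ .$$
Use five voters with probability $1/11$ and one voter otherwise. By (2), the quadratic terms cancel, and Lemma 1 applies with $\rho=2-\beta/11$. □

## 4 Limits of Smart PAC-Learners

In this section, $X=\{0,1\}^n$ and $\mathcal H$ consists of the projections $h_j(x)=x_j$. We write $e_i$ for the $i$-th unit vector and $\mathbf 1_A$ for the indicator vector of $A\subseteq[n]$.

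A lower bound has to meet two requirements. The informed learner must do well on *every* target, and the uninformed learner must do badly on a target that is chosen *independently* of $D$. Section 4.1 meets both by a reduction to a finite game. Sections 4.2 and 4.3 supply strategies for the learner's opponent in that game.

### 4.1 A Game Without Samples

A *probe for* $G\subseteq[n]$ is a finite non-negative measure $\pi$ on $X$ for which some $k\in G$, called a *center*, satisfies
$$\pi(h_k\oplus h_j)\le1\quad\text{for all }j\in G\ .$$
Fix $\theta\in(0,1)$ and a finitely supported distribution $\nu$ on pairs $(G,\pi)$, where $1\le|G|\le n-2$ and $\pi$ is a probe for $G$. The *probe game* is played as follows.

1. A pair $(G,\pi)$ is drawn from $\nu$.
2. Each index outside $G$ joins a set $B$ independently with probability $\theta$.
3. The learner sees only $V=G\cup B$ and chooses, possibly at random, a function $f:X\to\{0,1\}$.
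4. Her loss is the number of $j\in V$ with $\pi(f\oplus h_j)>\alpha$. We say that these $j$ are *lost*.

The *value* of the game is the minimal expected loss divided by $n\theta$. The *proper value* is defined in the same way, with the restriction $f\in\mathcal H$.

**Lemma 6** *Fix a probe game and $\gamma>0$. There are $m_0$ and $c_0>0$ such that, for all $m\ge m_0$ and $0<\varepsilon\le c_0/m$, some finitely supported $\mu$ makes the average performance ratio of every learner at least the value minus $\gamma$. The same holds for proper learners and the proper value.*

PROOF. All limits below are taken as $m\to\infty$ and $\varepsilon m\to0$. Put
$$W=\frac m{\ln(1/\theta)}\ ,\qquad w=\frac1{W+n-|G|}\ .$$
Let $D_G$ assign mass $Ww$ to the zero vector and mass $w$ to each $e_i$ with $i\notin G$. Define
$$D_{G,\pi}=(1-\varepsilon\pi(X))\,D_G+\varepsilon\pi\ ,$$
and let $\mu$ be the law of $D_{G,\pi}$ under $\nu$.

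*The informed learner.* If she sees some $e_i$ with $i\notin G$ and label $1$, she returns $h_i$, which is the target. Otherwise she returns $h_k$ for a center $k$. The concepts indexed by $G$ agree on the support of $D_G$, so they are within $\varepsilon$ of $h_k$. She therefore never fails on them. On a target $h_j$ with $j\notin G$, she fails only if $e_j$ is absent from the sample. Hence
$$\delta^*_{D_{G,\pi}}\le\bigl(1-(1-\varepsilon\pi(X))w\bigr)^m=\theta+o(1)\ . \tag{3}$$
This quantity is also positive. Indeed, $\varepsilon/w\to0$, so two concepts outside $G$ eventually have distance more than $2\varepsilon$, and a sample of zero vectors does not distinguish them.

*The uninformed learner.* A sample from $D_{G,\pi}$ can be coupled with a sample from $D_G$ so that the two agree with probability $1-o(1)$. For the latter sample, let $V$ be the set of $i\in[n]$ such that $e_i$ does not occur. Then $G\subseteq V$, and for $T\subseteq[n]\setminus G$,
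$$\Pr[T\subseteq V]=(1-|T|w)^m\longrightarrow\theta^{|T|}\ .$$
By inclusion and exclusion, the law of $V$ converges to its law in the game.

Given $V$, the probability of a possible sample is proportional to $W^z$, where $z$ is its number of zero vectors. This conditional law does not depend on $G$. Moreover, every $h_j$ with $j\in V$ labels the whole sample with zeros. A learner $L$ thus yields a strategy for the game: given $V$, run $L$ on a zero-labeled sample from this conditional law.

If $j$ is lost, then the output has error more than $\alpha\varepsilon$ for $h_j$ under $D_{G,\pi}$. Therefore, uniformly in $L$,
$$\int\sum_{j=1}^n\delta^L_{D,j}(\alpha\varepsilon,m)\,d\mu(D)\ \ge\ n\theta\cdot\text{value}-o(1)\ .$$
Divide by $n$ and apply (3). If $L$ is proper, so is the induced strategy. □

### 4.2 Three Strategies for the Opponent

**Lemma 7** *If $\alpha<2$, then $\bar\rho(\alpha)=\infty$.*

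PROOF. Let $n=6$, $G=\{1,2,3,4\}$ and $x=\mathbf 1_{\{1,2\}}$. The opponent chooses between two probes with equal probability. The first puts unit masses on $x$ and $e_1$ and has center $2$. The second puts unit masses on $x$ and $e_3$ and has center $4$.

If $f(x)=0$, then $f$ differs from both $h_1$ and $h_2$ at $x$, and from one of them at $e_1$. So an index is lost under the first probe. If $f(x)=1$, an index is lost under the second probe for the same reason. The value is at least $1/(12\theta)$. Let $\theta\to0$ and apply Lemma 6. □

In the next two lemmas, $G$ is a uniformly random $g$-subset of $[n]$. The probe puts mass $\alpha+1$ on each point of
$$C_G=\{x\in X:\ x\text{ is constant on }G\}\ .$$
The concepts indexed by $G$ coincide on $C_G$, so this is a probe for $G$. Any other two concepts differ on $C_G$, because $e_i\in C_G$ for $i\notin G$. An index $j\in V$ is lost unless $f=h_j$ throughout $C_G$. Given $V$, the set $G$ is a uniformly random $g$-subset of $V$.

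**Lemma 8** *For every $\alpha\ge1$, we have $\bar\rho_{\rm prop}(\alpha)\ge2$.*

PROOF. The event $|B|=1$ has probability at least $(n-g)\theta(1-\theta)^n$. Condition on a set $V$ of size $g+1$, and suppose that the learner chooses $h_i$.

If $i\notin V$, her loss is $g+1$. If $i\in V$, her loss is $g$ when $B=\{i\}$ and $1$ otherwise, so its expectation is $2g/(g+1)$. The proper value is therefore at least
$$(1-\theta)^n\left(1-\frac gn\right)\frac{2g}{g+1}\ .$$
Let $\theta\to0$, then $n\to\infty$, then $g\to\infty$. □

**Lemma 9** *For every $\alpha\ge1$, we have $\bar\rho(\alpha)\ge3/2$.*

PROOF. Say that $f$ *serves* $G$ if it agrees on $C_G$ with the concepts indexed by $G$. The loss is $|B|$ if $f$ serves $G$, and at least $|B|+g-1$ otherwise. No function serves two disjoint sets $G$ and $G'$, because they prescribe opposite labels at $\mathbf 1_G\in C_G\cap C_{G'}$.

Condition on a set $V$ of size at least $2g$. By considering a random pair of disjoint $g$-subsets, we see that any $f$ serves at most half of the $g$-subsets of $V$. The conditional expected loss is thus at least $g+(g-1)/2$.

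Fix $\zeta>0$, and take $n=g^2+g$ and $\theta=(1+\zeta)/g$. Then $|B|$ is binomial with mean $(1+\zeta)g$. By Chebyshev's inequality, $\Pr[|B|\ge g]\to1$ as $g\to\infty$. The value is at least
$$(1-o(1))\,\frac{(3g-1)/2}{(1+\zeta)(g+1)}\ .$$
Let $g\to\infty$ and then $\zeta\to0$. □

### 4.3 Safe Hypotheses

Throughout this subsection, $2\le\alpha<8/3$. We write
$$\alpha=\tfrac83-2\kappa\ ,\qquad\sigma=\alpha-2=\tfrac23-2\kappa\ .$$
Call $f$ *safe for* $V\subseteq[n]$ if $\pi(f\oplus h_j)\le\alpha$ for every probe $\pi$ for $V$ and every $j\in V$. We first determine the structure of safe functions. We then show that the opponent can make unsafe functions too expensive.

Fix $f$ and $V$. Call $A\subseteq V$ *winning* if some $x\in X$ satisfies
$$\{i\in V:\ x_i=f(x)\}\subseteq A\ .$$
For every $A\subseteq V$, the point $x=\mathbf 1_A$ shows that $A$ or $V\setminus A$ is winning. A *packing* is a family of winning sets with non-negative weights such that every index lies in sets of total weight at most $1$.

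**Lemma 10** *Let $f$ be safe for $V$, and let $P\subseteq V$ have two elements. Every packing whose sets avoid $P$ has total weight at most $\alpha-1$. Consequently, there is a non-negative weighting $y^P$ of $V$ with $y^P(V)\le\alpha-1$ such that $y^P(A)\ge1$ for every winning set $A$ that avoids $P$.*

PROOF. Write $P=\{j,k\}$. Let the packing consist of sets $A_t$ with weights $a_t$, and let $x^t$ witness that $A_t$ is winning. Then $x^t_j=x^t_k\ne f(x^t)$, and every $i\in V$ with $x_i^t\ne x_k^t$ belongs to $A_t$.

Put mass $a_t$ on $x^t$ for each $t$, and put mass $1$ on $e_j$. This is a probe for $V$ with center $k$. The function $f$ differs from both $h_j$ and $h_k$ on every $x^t$, and from one of them on $e_j$. Safety gives $1+\sum_ta_t\le\alpha$. The second assertion follows by linear programming duality. □

**Lemma 11** *There is a number $v_0=v_0(\alpha)$ with the following property. Let $|V|\ge v_0$ and let $f$ be safe for $V$. Then there is a function $F$, which is either one coordinate from $V$ or the majority of three distinct coordinates from $V$, such that $f(x)=F(x)$ whenever $x$ has at least $11$ zeros and at least $11$ ones in $V$.*

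PROOF. *Step 1: three pairs of small mutual weight.* Take $\ell=\lfloor|V|/2\rfloor$ disjoint pairs in $V$. For each pair $P$, fewer than $2/\kappa$ of the others have $y^P$-weight above $\kappa$. Choose three distinct pairs at random. The probability that one of them gives another a weight above $\kappa$ is at most $12/(\kappa(\ell-1))$, which is less than $1$ for large $v_0$. Hence there are disjoint pairs $P_1,P_2,P_3$ whose weightings $y_1,y_2,y_3$ satisfy
$$y_s(P_t)\le\kappa\qquad(s\ne t)\ .$$
Put $V'=V\setminus(P_1\cup P_2\cup P_3)$.

*Step 2: a gap in the weights.* Call $A\subseteq V'$ *heavy* if $y_s(A)>\sigma$ for some $s$. In that case, $V\setminus(A\cup P_s)$ avoids $P_s$ and has $y_s$-weight less than $\alpha-1-\sigma=1$. It is not winning, so $A\cup P_s$ is winning. For $t\ne s$, the latter set avoids $P_t$, and thus $y_t(A)\ge1-\kappa>\sigma$. Repeating the argument with $t$ in place of $s$ gives
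$$A\text{ heavy}\ \Longrightarrow\ A\cup P_s\text{ is winning and }y_s(A)\ge1-\kappa\quad\text{for }s=1,2,3. \tag{4}$$

Exactly one of $A$ and $V'\setminus A$ is heavy. They cannot both be heavy, by (4) and $2(1-\kappa)>\alpha-1$. If $A\cup P_1$ is winning, then $y_2(A)\ge1-\kappa>\sigma$. Otherwise $(V'\setminus A)\cup P_2\cup P_3$ is winning, and then $y_1(V'\setminus A)\ge1-2\kappa>\sigma$.

Define $F(x)=1$ if $\{i\in V':x_i=1\}$ is heavy, and $F(x)=0$ otherwise. This function is monotone, and complementing its input complements its value.

*Step 3: identifying $F$.* If $F$ depends on coordinate $i$, then adding $i$ turns some non-heavy set into a heavy one. By (4),
$$y_1(\{i\})\ge1-\kappa-\sigma>1/3\ .$$
Since $y_1(V)<5/3$, the function $F$ depends only on the coordinates in some four-element set $Q\subseteq V'$.

If a singleton in $Q$ is heavy, then $F$ is that coordinate. Otherwise all triples in $Q$ are heavy, and so is exactly one side of each of the three partitions of $Q$ into two pairs. The three heavy pairs intersect one another, so they form a triangle or a star. A triangle makes $F$ the majority of three coordinates.

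A star $\{a,b\},\{a,c\},\{a,d\}$ is impossible. Indeed, (4) would give
$$y_1(Q)=\tfrac13\bigl(y_1(\{a,b\})+y_1(\{a,c\})+y_1(\{a,d\})\bigr)+\tfrac23\,y_1(\{b,c,d\})\ge\tfrac53(1-\kappa)\ ,$$
which exceeds $\tfrac53-2\kappa=\alpha-1$.

*Step 4: comparing $f$ with $F$.* Suppose that $x$ has at least $11$ zeros and $11$ ones in $V$, and that $f(x)\ne F(x)$. Among the at most three coordinates on which $F$ depends, let $A$ consist of those with $x_i=F(x)$. Then $A$ is heavy. The set $Y=\{i\in V:x_i=f(x)\}$ is winning and disjoint from $A$.

Give weight $2/3$ to $Y$ and weight $1/3$ to each of $A\cup P_1$, $A\cup P_2$, $A\cup P_3$. By (4), this is a packing. Its total weight is $5/3>\alpha-1$. The set $V\setminus Y$ has at least $11$ elements, of which at most $9$ lie in $A\cup P_1\cup P_2\cup P_3$. So the packing avoids a pair, contradicting Lemma 10. □

**Lemma 12** *If $2\le\alpha<8/3$, then $\bar\rho(\alpha)\ge2$.*

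PROOF. Choose $r\ge10$, and put $g=4r+1$ and $v=g+1$. Assume that $v\ge v_0$ and $n\ge v+2$. Fix $\zeta\in(0,1)$. The opponent mixes two moves.

- *Main move, with probability $1-\zeta$.* He chooses uniformly a $g$-set $G$, an index $k\in G$, and a partition of $G\setminus\{k\}$ into blocks $U_1,\dots,U_4$ of size $r$. Let $x^t$ be the indicator vector of $U_t\cup([n]\setminus G)$. He puts mass $1$ on each of $x^1,\dots,x^4$ and mass $\alpha+1$ on each $e_i$ with $i\notin G$. This is a probe for $G$ with center $k$.
- *Test move, with probability $\zeta$.* He chooses uniformly a $v$-set $G$ and one of the $J=2^{2^n}$ functions $f':X\to\{0,1\}$. If $f'$ is unsafe for $G$, he plays a probe that witnesses this. Otherwise he plays the zero measure.

Consider the main move, conditioned on a set $V$ of size $v$. Then $B=\{b\}$, where $b$ is uniform in $V$. We claim that every $f$ that is safe for $V$ has conditional expected loss at least $2g/v$.

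If $i\in V$ and $f(e_i)=1$, then $\{i\}$ is winning. Two such indices would give a packing of weight $2$ that avoids a pair, so by Lemma 10 there is at most one. Since $b$ is lost whenever $f(e_b)=0$, it is lost with probability at least $g/v$.

It remains to count the lost indices in $G$. Each $x^t$ has $r+1$ ones and $3r+1$ zeros in $V$. Hence $f(x^t)=F(x^t)$ for the function $F$ of Lemma 11.

Suppose that $F$ is a single coordinate. With probability $1/v$, this coordinate is $b$. Then $f$ equals $1$ on all four points $x^t$, whereas each $h_j$ with $j\in G$ equals $1$ on at most one of them. Since $3>\alpha$, all of $G$ is lost. This contributes $g/v$.

Suppose that $F$ is a majority of three coordinates. With probability $3/v$, one of them is $b$. Given this, the other two lie in different blocks with probability
$$\frac{4r\cdot3r}{g(g-1)}=\frac{3r}g\ .$$
If these blocks are $U_s$ and $U_t$, then $f$ equals $1$ on $x^s$ and $x^t$ and equals $0$ on the other two points. For each of the $2r$ indices $j$ in the other two blocks, $f$ differs from $h_j$ on three of the four points. This contributes at least $18r^2/(gv)\ge g/v$. The claim follows.

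Now fix a strategy for the learner. Let $u$ be the probability that her answer to a uniformly random $v$-set $V$ is unsafe for $V$. We count only the test move with $B=\emptyset$ and $f'=f$, and the main move with $|B|=1$ and $f$ safe. Her expected loss is at least
$$(1-\theta)^n\left(\frac{\zeta}{J}\,u+(1-\zeta)(n-g)\,\theta\,\frac{2g}v\,(1-u)\right).$$
For $\theta\le\zeta/(2nJ)$, this expression is smallest at $u=0$. The value is then at least
$$(1-\theta)^n(1-\zeta)\left(1-\frac gn\right)\frac{2g}{g+1}\ .$$
Let $\theta\to0$, then $\zeta\to0$ and $n\to\infty$, and finally $r\to\infty$. Lemma 6 completes the proof. □

### 4.4 The Optimal Average Performance Ratio

We can now state the main result.

**Theorem 13** *Let $\alpha\ge1$.*

1. *If $\alpha<2$, then $\bar\rho(\alpha)=\bar\rho_{\rm prop}(\alpha)=\infty$.*
2. *If $\alpha\ge2$, then $\bar\rho_{\rm prop}(\alpha)=2$.*
3. *If $2\le\alpha<8/3$, then $\bar\rho(\alpha)=2$.*
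4. *If $\alpha\ge8/3$, then $3/2\le\bar\rho(\alpha)<2$. If $\alpha\ge3$, then moreover $\bar\rho(\alpha)\le1.53$.*
5. *If $\alpha\ge5$, then $\bar\rho(\alpha)=3/2$.*

PROOF. The upper bounds follow from Corollaries 3 and 5 and monotonicity in $\alpha$. The lower bounds are Lemmas 7, 8, 9 and 12. □

**Remark 14** The theorem remains true if the informed learner may be improper. Section 3 never uses $h^*\in\mathcal H$, and decreasing $\delta_D^*$ only strengthens the lower bounds. So the improvement from $2$ to $3/2$ does not come from comparing an improper learner with a proper one.

## 5 The Worst Performance Ratio

We now require the learner to compete on every distribution. The hard class is that of the singletons over $[N]$, given by $h_j(i)=1$ iff $i=j$. It has VC-dimension $1$.

**Theorem 15** *Let $\alpha\ge2$ and $N\ge3$.*

1. *For every class of size $N$ and all $\varepsilon,m$, the learner who returns a uniformly random member of the version space has worst performance ratio at most $(N+1)/2$.*
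2. *For the singletons over $[N]$ and $0<\varepsilon<1/(\alpha(2N-1))$, there are distributions $D_1,\dots,D_N$ such that every learner, proper or not, satisfies $\max_kR^L(D_k,k)\ge N/2-o(1)$ as $m\to\infty$. The error term does not depend on $L$.*

PROOF. (1) Fix $D$ and a target $h_j$. Define good and bad concepts by means of $L^*$, as in Section 3. For each $i$, the probability that $h_i$ is both consistent and bad is at most $\delta_D^*$. This is because, on that event, $L^*$ would see the same labeled sample with target $h_i$ and would fail.

Our learner fails only if $h_j$ is bad or if she returns a bad $h_i$ with $i\ne j$. The version space contains $h_j$, so any particular other member is returned with probability at most $1/2$. Her failure probability is at most $\delta_D^*+(N-1)\delta_D^*/2$.

(2) Put $T=2N-1$. Let $D_k$ assign mass $1/T$ to $k$ and mass $2/T$ to every other point. At either accuracy, a learner succeeds only by returning the target itself.

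For $l\ne k$, let $E_{kl}$ be the event that the points missing from the sample are exactly $k$ and $l$. Under both $D_k$ and $D_l$, it has the same probability
$$p_m=(1-o(1))(1-3/T)^m\ .$$
Given $E_{kl}$, the labeled sample has the same law for $(D_k,h_k)$ as for $(D_l,h_l)$. Let $a_{kl}$ be the conditional probability that $L$ does not return $h_k$. Then $a_{kl}+a_{lk}\ge1$. Hence some $k$ has $\sum_{l\ne k}a_{kl}\ge(N-1)/2$, and
$$\delta^L_{D_k,k}(\alpha\varepsilon,m)\ge(N-1)\,p_m/2\ .$$

A learner who knows $D_k$ acts as follows. If the sample determines the target, she returns it. If $E_{kl}$ occurs and all labels are zero, she returns $h_k$ with probability $1-1/N$ and $h_l$ otherwise. For every target, these events contribute $(1-1/N)p_m$ to her failure probability.

In all remaining cases, two points other than $k$ are missing. This has probability at most $N^2(1-4/T)^m=o(p_m)$. Therefore
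$$0<\delta^*_{D_k}\le\bigl(1-1/N+o(1)\bigr)\,p_m\ ,$$
where positivity holds because $h_k$ and $h_l$ cannot be distinguished on $E_{kl}$. Dividing the two bounds proves the claim. □

At $\alpha=2$, Theorem 10 of [5] provides, for all $\mu$, $c>1$ and $\gamma>0$, a learner with $\mu\{D:R^L(D,j)\ge2c\}<1/c+\gamma$ for every $j$. The dependence on $c$ is optimal up to a constant factor, even for improper learners and larger $\alpha$.

**Corollary 16** *For all $\alpha\ge2$ and $c>1$, there are a class of VC-dimension $1$ and parameters $\varepsilon,m,\mu$ such that every learner has a target $h_j$ with*
$$\mu\{D:\ R^L(D,j)\ge2c\}\ \ge\ \frac1{4c+1}\ .$$

PROOF. Apply Theorem 15(2) with $N=\lfloor4c\rfloor+1$, so that $N/2>2c$. Take $m$ large and let $\mu$ be uniform on $D_1,\dots,D_N$. □

## 6 Open Problems

- We have not determined $\bar\rho(\alpha)$ for $8/3\le\alpha<5$. How large is the jump at $8/3$, and where does the function first reach $3/2$?
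- The lower bounds in Theorem 13 hide the probe from the sample, which requires $\varepsilon m$ to be small. What are the optimal constants when $\varepsilon m$ is required to be large?
- For $\alpha=2$, the unavoidable measure of the distributions with ratio at least $2c$ lies between $1/(4c+1)$ and $1/c$. Find the asymptotically optimal constant.
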